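# PROPER SHRINKAGE PRIORS FOR MINIMAX PREDICTION IN GROUP MODELS

Claude

*Autonomous unpublished manuscript*

We ask when a minimax predictive distribution can be Bayes with respect to a proper prior. The loss is the Kullback–Leibler divergence and the sample sizes are fixed and finite. The parameter space is a semidirect product of a nilpotent group and $\mathbb R^r$ with nonzero real roots, and $s$ denotes the number of half-lines on which the roots lie. Under positivity, continuity, moment, finite-risk and identifiability conditions, a proper minimax prior exists if $r+2s\ge5$. For exponential families whose sufficient statistic takes values in the group, this inequality is also necessary. In particular, for sample sizes at which the usual variance estimates are nonsingular, a proper minimax prior exists for $\mathrm N_p(0,\Sigma)$ exactly when $p\ge3$, for $\mathrm N_p(\mu,\Sigma)$ exactly when $p\ge2$, and for $\mathrm N_p(\mu,\sigma^2I)$ in no dimension.

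**1. Introduction.** Consider independent observations $x=(x(1),\dots,x(N))$ from a density $p(\cdot|\theta)$, and the problem of giving a density $q(y|x)$ for the next $M\ge1$ observations $y$. The risk of $q$ is

$$R(\theta,q)=\iint p(x|\theta)p(y|\theta)\log\frac{p(y|\theta)}{q(y|x)}\,dy\,dx .$$

A prior $\pi$ yields the Bayesian predictive density

$$p_\pi(y|x)=\frac{\int p(y|\theta)p(x|\theta)\,\pi(d\theta)}{\int p(x|\theta)\,\pi(d\theta)},$$

and we call $\pi$ minimax if $p_\pi$ is minimax. When the parameter space is a group acting on the observations, the right invariant prior $\pi_{\mathrm R}$ gives the best equivariant predictive density [13]. It is minimax in the usual location and scale models [19], but it is improper. A proper minimax prior would give a predictive density that comes from a probability distribution, is admissible, and is nowhere worse than the best equivariant one.

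For estimation of a normal mean, Strawderman [21] found proper minimax priors in dimension at least five, and he excluded spherically symmetric ones in dimensions three and four [22]. Shrinkage priors for normal prediction were introduced by Komaki [12]. Liang [18] and George, Liang and Xu [9] obtained proper minimax ones in dimension at least five; see [5] for admissibility. Improper priors improving on $\pi_{\mathrm R}$ are known for the normal model with unknown variance [2, 11], the $2\times2$ Wishart model [16], Gamma models [17] and, asymptotically, location-scale models [15]. Relatively invariant priors for general Wishart models are compared in [20].

Komaki [14] showed that asymptotic domination is governed by the global geometry of the model manifold: the square root of the ratio of the two priors has to be superharmonic. A positive superharmonic function cannot decay faster than the Green function. This suggests that Strawderman's number five should be compared with a quantity describing the manifold at infinity, and not with the number of parameters.

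In the present paper we identify such a quantity for a class of solvable groups and prove finite-sample results. The quantity is

$$D=r+2s,$$

where $r$ is the rank of the group and $s$ is the number of directions of its roots. Under regularity conditions and identifiability of the prior from the marginal distribution, a proper minimax prior exists if $D\ge5$. If the model is an exponential family with a sufficient statistic in the group, no proper prior is minimax when $D\le4$, whether or not it has any symmetry. For normal models the result is as follows.

| Model | Sample size | $D$ | Proper minimax prior |
|---|---|---|---|
| $\mathrm N_p(\mu,I)$ | $N\ge1$ | $p$ | iff $p\ge5$ |
| $\mathrm N_p(\mu,\sigma^2I)$ | $N\ge2$ | $3$ | never |
| $\mathrm N_p(\mu,\mathrm{diag}(\sigma_i^2))$ | $N\ge2$ | $3p$ | iff $p\ge2$ |
| $\mathrm N_p(0,\Sigma)$ | $N\ge p$ | $p^2$ | iff $p\ge3$ |
| $\mathrm N_p(\mu,\Sigma)$ | $N\ge p+1$ | $p(p+2)$ | iff $p\ge2$ |

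For the Iwasawa group of a symmetric space, $D$ is the pseudo-dimension of [6]. The role of the cone cut out by the roots in the potential theory of solvable groups is known from [24]. These works motivate the criterion, but their estimates are not used. Our priors are limits of solutions of finite-dimensional convex problems. They depend on $N$ and $M$ and are not given in closed form.

In Section 2 we describe the models and collect properties of the right invariant prior. In Section 3 we construct proper minimax priors for $D\ge5$. In Section 4 we prove nonexistence for $D\le4$ and determine when a proper prior dominates the Jeffreys prior. Section 5 contains examples.

**2. Group models and the right invariant prior.** We begin with the group. Let $\mathcal N$ be a connected, simply connected nilpotent Lie group, possibly trivial, and let $G=\mathcal N\rtimes\mathbb R^r$ with $r\ge1$. Its elements are written $\theta=na_t$ with $n\in\mathcal N$ and $t\in\mathbb R^r$. We assume that the Lie algebra of $\mathcal N$ is a direct sum of subspaces on which conjugation by $a_t$ acts as multiplication by $e^{\alpha(t)}$, where each $\alpha$ is a nonzero real linear form. These forms are the roots. Let $s$ be the number of distinct half-lines $\{c\alpha:c>0\}$, and put $D=r+2s$.

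The right invariant measure is $\pi_{\mathrm R}(d\theta)=dn\,dt$, and $\tau(na_t):=t$ is a homomorphism. We write $\|g\|$ for the distance from the identity $e$ to $g$ in a fixed left invariant Riemannian metric. The letter $K$ denotes finite constants that may change from line to line.

The group acts measurably on the sample space, which carries a $\sigma$-finite measure with $d(gx)=c(g)^{-1}dx$. Put $z=(x,y)$ and $p_{\mathrm R}=p_{\pi_{\mathrm R}}$. Expectation under $\theta$ is $\mathrm E_\theta$, and $\mathrm E=\mathrm E_e$. The following conditions are assumed throughout.

(A1) The density of one observation is positive, is continuous in $\theta\in G$, and satisfies $p(g\,\cdot\,|g\theta)=c(g)p(\cdot|\theta)$.

(A2) There is a $G$-valued statistic $T=T(x)$, defined on an invariant set of full measure, with $T(gx)=gT(x)$ and $\mathrm E\|T\|^k<\infty$ for all $k$.

(A3) The constant risk $R_0$ of $p_{\mathrm R}$ is finite.

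Let $m_\pi$ denote marginal densities, and let $Q^\pi_x$ and $Q^\pi_z$ denote posterior distributions. The superscript is omitted for $\pi_{\mathrm R}$, and $\mathrm E_{\mathrm R}$ denotes formal conditional expectation under this prior.

Write $z=\theta z_0$, where $z_0$ has parameter $e$. If $\theta$ is distributed according to $\pi_{\mathrm R}$, then $T(x)=\theta T(x_0)$ is distributed according to $\pi_{\mathrm R}$, independently of $z_0$. Hence the posteriors are proper almost everywhere, and we obtain the classical identities (cf. [10])

$$(1)\qquad \mathrm E_{\mathrm R}(\varphi|x)=\mathrm E\{\varphi(e,z)|T^{-1}x\},\qquad \mathrm E_{\mathrm R}(\varphi|z)=\mathrm E\{\varphi(e,z)|T^{-1}z\}$$

for nonnegative or integrable functions satisfying $\varphi(g\theta,gz)=\varphi(\theta,z)$.

Two consequences will be needed. First, let the data have parameter $e$ and draw $g$ from $Q_x$ or $Q_z$. Then $g^{-1}T$ has the same distribution as $T$. Thus $\|g\|$ has all moments and $\tau(g)$ has mean zero. Second, the risk of an equivariant $q$ is $R_0$ plus the expected divergence from $p_{\mathrm R}(\cdot|x)$ to $q(\cdot|x)$.

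Put $h_\pi=m_\pi/m_{\pi_{\mathrm R}}$. With $\theta^{-1}\pi$ denoting a left translate, we have

$$(2)\qquad \frac{p_\pi(y|x)}{p_{\mathrm R}(y|x)}=\frac{h_\pi(z)}{h_\pi(x)},\qquad Q^\pi_{\theta z}=\theta Q_z^{\theta^{-1}\pi},\qquad h_\pi(\theta z)=c'(\theta)h_{\theta^{-1}\pi}(z).$$

The last two relations also hold for $x$, with the same factor $c'(\theta)$.

Define the gain $\Gamma(\theta,q)=R_0-R(\theta,q)$. For a finite measure $\pi$, put

$$(3)\qquad J(\pi)=\int\Gamma(\theta,p_\pi)\,\pi(d\theta)=\sup_q\int\Gamma(\theta,q)\,\pi(d\theta)\ \ge0 .$$

The supremum can be restricted to $q$ with bounded risk, as is seen by mixing $p_\pi$ with a small multiple of $p_{\mathrm R}$.

LEMMA 1. *Let $\varphi(z)$ be symmetric in the $N+M$ observations, and let $\varphi_1(x)$ be any statistic. If $z$ and $z'$ are independent samples with the same parameter, then $\varphi(z)-\varphi(z')$ is a sum of $2(N+M)$ terms, each distributed as $\pm\{\varphi(z)-\varphi_1(x)\}$.*

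PROOF. Pass from $z$ to $z'$ by replacing one observation at a time. Two consecutive samples have at least $N$ observations in common. Add and subtract the value of $\varphi_1$ at $N$ of them. □

In particular, $p_\pi=p_{\mathrm R}$ forces $h_\pi$ to be constant. Since $m_{\pi_{\mathrm R}}$ is not integrable, $J(\pi)>0$ for every proper prior.

Let $\hat\tau(x)$ and $\hat\tau(z)$ be the posterior means of $\tau$ under $\pi_{\mathrm R}$, and put

$$\zeta=\hat\tau(z)-\hat\tau(x),\qquad C=\mathrm E(\zeta\zeta^\top).$$

The statistic $\zeta$ is invariant and $\mathrm E_{\mathrm R}(\zeta|x)=0$. By (1),

$$(4)\qquad \mathrm E\{\hat\tau(x)\hat\tau(x)^\top\}=\mathrm E\,\mathrm{Var}_{Q_x}(\tau),\qquad C=\mathrm E\,\mathrm{Var}_{Q_x}(\tau)-\mathrm E\,\mathrm{Var}_{Q_z}(\tau).$$

The matrix $C$ is positive definite. Indeed, if $v\cdot\zeta=0$ almost surely, then $v\cdot\hat\tau(z)$ is constant by Lemma 1, and $\hat\tau(a_tz)=t+\hat\tau(z)$ gives $v=0$.

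The next lemma is a form of the Hunt–Stein theorem.

LEMMA 2. *The minimax risk is $R_0$.*

PROOF. The group $G$ is solvable and hence amenable. By [8], for each compact neighborhood $L$ of $e$ and each $\varepsilon>0$, there is a compact set $F$ of positive measure with $\pi_{\mathrm R}(FL)\le(1+\varepsilon)\pi_{\mathrm R}(F)$. Let $\pi$ be the normalized restriction of $\pi_{\mathrm R}$ to $FL$. For $\theta\in F$ we have $p_{\theta^{-1}\pi}(y|x)\le p_{\mathrm R}(y|x)/Q_x(L)$. If $\ell(x)$ is the loss of $p_{\mathrm R}$ at $e$, the Bayes risk of $\pi$ is therefore at least

$$(1+\varepsilon)^{-1}\mathrm E[\{\ell(x)+\log Q_x(L)\}^+].$$

This tends to $R_0$ as $L\uparrow G$ and $\varepsilon\downarrow0$. □

Thus $\pi$ is minimax if and only if $\Gamma(\theta,p_\pi)\ge0$ for all $\theta$.

**3. Proper shrinkage priors dominating the right invariant prior.** In this section we use the following identifiability condition.

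(I) If $\mu$ is a locally finite measure on $G$ and $m_\mu(z)=m_{\pi_{\mathrm R}}(z)$ almost everywhere, then $\mu=\pi_{\mathrm R}$.

By uniqueness of Laplace transforms, (I) holds for an identifiable full or curved exponential family if the natural sufficient statistic of $z$ has a positive Lebesgue density on some open set.

THEOREM 1. *Assume (A1)–(A3) and (I), and let $D\ge5$. For every $\theta_0\in G$, there is a proper prior $\pi$ with an atom at $\theta_0$ such that $p_\pi$ is minimax, is admissible, and dominates $p_{\mathrm R}$.*

We fix a unit mass at $\theta_0$ and add mass elsewhere so as to minimize $J$. This imitates the variational construction of a Green function, and the first-order conditions give minimaxity. The difficulty is to show that the added mass stays finite. For this purpose we prove three lemmas on *least favorable sequences*, by which we mean compactly supported probability measures $\pi_j$ with $J(\pi_j)\to0$. The assumptions of Theorem 1 are in force.

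Let $d_{\mathrm w}$ be the bounded Lipschitz metric for weak convergence on $G$.

LEMMA 3. *For a least favorable sequence,*

$$\int\mathrm E\,d_{\mathrm w}(Q_z^{\theta^{-1}\pi_j},Q_z)\,\pi_j(d\theta)\to0 .$$

PROOF. Under the joint distribution determined by $\pi_j$, the ratio $k=h_{\pi_j}(z)/h_{\pi_j}(x)$ is such that $\log k+k^{-1}-1$ has mean $J(\pi_j)$. Hence $k\to1$ in probability.

If $\theta'$ is drawn from the posterior, then $\theta^{-1}\theta'=(\theta^{-1}T)(\theta'^{-1}T)^{-1}$. Each of $\theta^{-1}T$ and $\theta'^{-1}T$ has the distribution of $T$ under $e$. Thus $\theta^{-1}\theta'$ is tight, uniformly in $j$.

Suppose that the assertion fails. Along a subsequence, the integrand exceeds some $\varepsilon>0$ on a set of $\pi_j$-measure greater than $\varepsilon$. Choose compact sets $L_l\uparrow G$ such that $\theta^{-1}\theta'\notin L_l$ has probability at most $\varepsilon4^{-l}/2$ for $l\ge1$. By (2) and Markov's inequality, we can select $\theta_j$ so that $\mu_j=\theta_j^{-1}\pi_j$ satisfies

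$$\mathrm E\,d_{\mathrm w}(Q_z^{\mu_j},Q_z)>\varepsilon,\qquad \mathrm E\,Q_z^{\mu_j}(L_l)\ge1-2^{-l}\quad\text{for all }l,$$

and $h_{\mu_j}(z)/h_{\mu_j}(x)\to1$ in probability under $e$.

By Lemma 1, $h_{\mu_j}(z)/h_{\mu_j}(z')\to1$ in probability for independent samples. After multiplying the $\mu_j$ by constants and passing to a subsequence, we have $h_{\mu_j}(z)\to1$ almost everywhere. The likelihood is positive and continuous, so the $\mu_j$ are uniformly bounded on compact sets. Let $\mu$ be a vague limit along a further subsequence. For continuous compactly supported $\chi$,

$$(5)\qquad \int\chi\,dQ_z^{\mu_j}\to\frac1{m_{\pi_{\mathrm R}}(z)}\int\chi(\theta)p(z|\theta)\,\mu(d\theta).$$

Letting $\chi\uparrow1$ gives $h_\mu\le1$. Taking $1_{L_l}\le\chi\le1$ gives $\mathrm Eh_\mu\ge1-2^{-l}$. Hence $h_\mu=1$ almost everywhere, and $\mu=\pi_{\mathrm R}$ by (I). Now (5) shows that $Q_z^{\mu_j}\to Q_z$ weakly for almost every $z$, a contradiction. □

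Next, we map $G$ to a cone. Suppose that a root $\alpha$ occurs in $\mathcal N/[\mathcal N,\mathcal N]$. Then there is a nonzero continuous homomorphism $b:\mathcal N\to\mathbb R$ with $b(a_tna_{-t})=e^{\alpha(t)}b(n)$. The map $na_t\mapsto(b,\sigma)=(b(n),e^{\alpha(t)})$ is a homomorphism onto the location-scale group, and $\beta=b/\sigma$ satisfies

$$(6)\qquad \beta(\theta g)=\{\beta(\theta)+b(g)\}/\sigma(g).$$

We call $\frac12\log(1+\beta^2)$ a *wall coordinate*. Every root is a sum of roots occurring in $\mathcal N/[\mathcal N,\mathcal N]$. Therefore, when $D\ge5$, we can define a map $w$ from $G$ to a convex cone $\mathcal C$ in one of the following ways.

(a) If $s=0$, then $r\ge5$. Let $w$ consist of five coordinates of $t$, with $\mathcal C=\mathbb R^5$.

(b) If $s=1$, then $r\ge3$. Let $w$ consist of a wall coordinate for a root $\alpha$ and two linear forms in $t$ which, together with $\alpha$, are linearly independent. Here $\mathcal C=[0,\infty)\times\mathbb R^2$.

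(c) If $s\ge2$, let $w$ consist of wall coordinates for two roots on different half-lines, with $\mathcal C=[0,\infty)^2$.

Replacing each wall coordinate by $-\alpha(t)$ gives a homomorphism $\Lambda\tau$, where $\Lambda$ is a matrix. Put $\bar C=\Lambda C\Lambda^\top$. We write $\theta\rightsquigarrow\infty$ when $|w(\theta)|$ and all the wall coordinates in $w$ tend to infinity. By (6), $w$ has bounded derivatives along left invariant vector fields, and

$$(7)\qquad |w(\theta g)-w(\theta)|\le K\|g\|,\qquad w(\theta g)-w(\theta)\to\Lambda\tau(g)\quad(\theta\rightsquigarrow\infty).$$

The convergence is locally uniform in $g$.

LEMMA 4. *Under a least favorable sequence, $\theta\rightsquigarrow\infty$ in probability.*

PROOF. We use one step of Eaton's chain [7]. Draw $\theta$ from $\pi_j$, then $z$ given $\theta$, and then $\theta'$ from the posterior. The distribution of $\theta'$ is again $\pi_j$. By Lemma 3, the conditional distribution of $g=\theta^{-1}\theta'$ given $\theta$ converges weakly, in probability, to $\kappa=\mathrm EQ_z$.

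Consider a wall coordinate, and let $P$ be the transition operator of the recursion (6) with $g\sim\kappa$. For continuous compactly supported $\chi$, the functions $g\mapsto\chi(\{\beta+b(g)\}/\sigma(g))$, $\beta\in\mathbb R$, are uniformly bounded and equicontinuous. Hence

$$\int\chi(\beta(\theta))\,\pi_j(d\theta)-\int P\chi(\beta(\theta))\,\pi_j(d\theta)\to0 .$$

Since $P\chi$ is continuous and vanishes at infinity, every vague limit of the distributions of $\beta$ is a finite invariant measure of $P$.

We apply the following result of Bougerol and Picard [3]. Consider an affine recursion $\beta\mapsto A\beta+B$ on $\mathbb R$ with i.i.d. coefficients, with $\log^+|A|$ and $\log^+|B|$ integrable, and with no point that is fixed almost surely. It has an invariant probability measure only if $\log|A|$ has negative mean.

Here $\kappa$ has full support and all moments, and $\log A=-\alpha(\tau(g))$ has mean zero. Thus every vague limit is zero, and $|\beta|\to\infty$ in probability. In case (a), the same argument applies to the random walk with steps $\Lambda\tau(g)$, which has no invariant probability measure. □

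We now use the shape of $\mathcal C$. There are smooth positive homogeneous functions $\rho_0$ and $V$ on $\mathcal C\setminus\{0\}$, with $\rho_0$ of degree one, and a constant $c_0>0$ such that

$$(8)\qquad -\rho_0^2\,\frac{\mathrm{tr}(\bar C\nabla^2V)}{V}-\nabla\rho_0^\top\bar C\nabla\rho_0\ge c_0 .$$

To see this when $\bar C$ is nonsingular, make a linear change of coordinates so that $\bar C=I$, and let $\rho_0$ be the Euclidean norm.

- In case (a), take $V=\rho_0^{-3/2}$. The left side of (8) is $9/4-1$.
- In case (b), the cone is a half-space. Take $V=\rho_0^{-1/2}\cos(0.9\vartheta)$, where $\vartheta\in[0,\pi/2]$ is the angle from the inner normal. The left side is at least $1/4+0.81-1$.
- In case (c), the cone is a wedge of angle $\omega<\pi$. Take $V=\cos(\gamma\vartheta)$, where $\vartheta$ is the angle from the bisector and $1<\gamma<\pi/\omega$. The left side is $\gamma^2-1$.

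The matrix $\bar C$ is singular only in case (c) with roots pointing in opposite directions. After rescaling the two coordinates, we then have $\mathrm{tr}(\bar C\nabla^2)=(\partial_1-\partial_2)^2$. The functions $\rho_0=w_1+w_2$ and $V=\cos(w_1/\rho_0)$ give (8) with $c_0=1$.

Put $\rho=(1+\rho_0^2)^{1/2}$, and write $\rho(\theta)$ for $\rho(w(\theta))$. The next lemma is the main step. Its pattern, a Hardy inequality set against a localization error, is that of Agmon's weighted estimates [1].

LEMMA 5. *For a least favorable sequence,*

$$\liminf_{j\to\infty}\int\rho(\theta)^2\,\Gamma(\theta,p_{\pi_j})\,\pi_j(d\theta)>0 .$$

PROOF. Let $\psi(u,v)=u\log(u/v)-u+v$. For a probability measure $Q$, define

$$\mathrm{Ent}_Q(\varphi)=\min_{v>0}\int\psi(\varphi,v)\,dQ=\int\varphi\log\frac{\varphi}{\int\varphi\,dQ}\,dQ .$$

Let $I_j^x$ and $I_j^z$ be the means, under the marginal distribution for $\pi_j$, of $\mathrm{Ent}_Q(\rho^2)$ with $Q=Q_x^{\pi_j}$ and $Q=Q_z^{\pi_j}$, respectively. The ratio $p_{\rho^2\pi_j}/p_{\pi_j}$ is the posterior mean of $\rho^2$ given $z$ divided by that given $x$. Consequently, for every predictive density $q$,

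$$(9)\qquad \int\rho^2\Gamma(\theta,p_{\pi_j})\,d\pi_j=J(\rho^2\pi_j)-(I_j^x-I_j^z)\ge\int\rho^2\Gamma(\theta,q)\,d\pi_j-I_j^x+I_j^z .$$

We estimate the three terms on the right in turn.

First, let $B(z)$ be a bounded invariant vector statistic with $\mathrm E_{\mathrm R}(B|x)=0$. By truncating and recentering, we can take $B$ arbitrarily close to $\Lambda\zeta$ in $L^2$. Applying (1) to $B$ and to $B\{\tau(T)-\tau(\theta)\}^\top$ gives

$$\mathrm EB=0,\qquad \mathrm E\{B\,\tau(T)^\top\}=-\mathrm E(B\zeta^\top).$$

Let $\xi$ be a smooth vector field on $\mathcal C$ that equals $2\nabla\log V$ for large $|w|$ and is cut off so that $\sup|\xi|\sup|B|\le1/2$. Then

$$q(y|x)=p_{\mathrm R}(y|x)\{1+\xi(w(T))\cdot B\}$$

is a predictive density. With $\xi'=\xi(w(\theta T))$, its gain is

$$\Gamma(\theta,q)=\mathrm E[\{\xi'-\xi(w(\theta))\}\cdot B]+\mathrm E\{\log(1+\xi'\cdot B)-\xi'\cdot B\}.$$

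We have $|\nabla^k\xi|\le K\rho^{-1-k}$ for $k\le2$. Also, $\rho(w)/\rho(w')\le1+K|w-w'|$, since $\rho$ is Lipschitz and at least one. By (7), both integrands multiplied by $\rho(\theta)^2$ are bounded by $K(1+\|T\|)^3$. Thus $\rho^2\Gamma(\cdot,q)$ is bounded. Taylor's formula and dominated convergence give, as $\theta\rightsquigarrow\infty$,

$$\rho^2\Gamma(\theta,q)=-\rho^2\sum_{k,l}\partial_l\xi_k\,\mathrm E\{B_k(\Lambda\zeta)_l\}-\frac{\rho^2}2\,\xi^\top\mathrm E(BB^\top)\xi+o(1).$$

If $B$ is replaced by $\Lambda\zeta$, the main terms add up to $-2\rho^2\mathrm{tr}(\bar C\nabla^2V)/V$. For large $|w|$, the quantities $\rho^2\nabla\xi$ and $\rho\xi$ have bounds that do not depend on the cutoff. Put $a(\theta)=\nabla\rho(w(\theta))$, which is bounded. By (8) and Lemma 4, we can fix $B$ so that

$$(10)\qquad \liminf_{j\to\infty}\int\{\rho^2\Gamma(\theta,q)-2a^\top\bar Ca\}\,d\pi_j\ge c_0 .$$

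Second, we bound $I_j^x$ from above. For $u,v\ge1$,

$$(u-v)^2\le\psi(u^2,v^2)\le(u-v)^2(2+|u-v|)^2,$$

and $\psi(u^2,v^2)-2(u-v)^2\to0$ as $u\to\infty$ with $u-v$ bounded. By (7),

$$(11)\qquad \rho(\theta g)-\rho(\theta)=a(\theta)\cdot\Lambda\tau(g)+o(1)\qquad(\theta\rightsquigarrow\infty),$$

locally uniformly in $g$, and the left side is bounded by $K\|g\|$ in absolute value. Put $\hat\rho(x)=\int\rho\,dQ_x$ and choose $v=\hat\rho(x)^2$ in the definition of the entropy. This gives

$$I_j^x\le\int\mathrm E\,\psi(\rho(\theta)^2,\hat\rho(\theta x)^2)\,\pi_j(d\theta).$$

By (11), $\hat\rho(\theta x)-\rho(\theta)=a(\theta)\cdot\Lambda\hat\tau(x)+o(1)$, with the bound $K\int\|g\|\,dQ_x$. Dominated convergence, Lemma 4 and (4) yield

$$(12)\qquad I_j^x\le2\int\mathrm E\,\mathrm{Var}_{Q_x}(a(\theta)\cdot\Lambda\tau)\,\pi_j(d\theta)+o(1).$$

Third, we bound $I_j^z$ from below. Suppose that $\theta_j\rightsquigarrow\infty$, $a(\theta_j)\to a$, and $Q_j\to Q$ weakly. We claim that

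$$(13)\qquad \liminf_{j\to\infty}\mathrm{Ent}_{Q_j}\{\rho(\theta_j\,\cdot)^2\}\ge2\,\mathrm{Var}_Q(a\cdot\Lambda\tau).$$

We may assume that the entropies converge to a finite limit. Let $v_j^2$ be the minimizing constants. The lower bound on $\psi$ and tightness show that $v_j-\rho(\theta_j)$ is bounded, so it tends to some $v$ along a subsequence. By (11), the nonnegative integrands converge locally uniformly to $2(a\cdot\Lambda\tau-v)^2$. This proves (13).

Now take $\theta_j\sim\pi_j$, independently of a sample $z$ with parameter $e$. Apply (13) along subsequences on which the convergences in Lemmas 3 and 4 hold almost surely. We find that

$$\Big[2\,\mathrm{Var}_{Q_z}(a(\theta_j)\cdot\Lambda\tau)-\mathrm{Ent}_{Q_z^{\theta_j^{-1}\pi_j}}\{\rho(\theta_j\,\cdot)^2\}\Big]^+\to0$$

in probability. This variable is dominated by $K\,\mathrm{tr}\,\mathrm{Var}_{Q_z}(\tau)$, which is integrable. Hence

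$$(14)\qquad I_j^z\ge2\int\mathrm E\,\mathrm{Var}_{Q_z}(a(\theta)\cdot\Lambda\tau)\,\pi_j(d\theta)-o(1).$$

By (4), (12) and (14), $I_j^x-I_j^z\le2\int a^\top\bar Ca\,d\pi_j+o(1)$. The lemma follows from (9) and (10). □

PROOF OF THEOREM 1. The risk can be written as

$$R(\theta,q)=\iint p(x|\theta)\,\psi(p(y|\theta),q(y|x))\,dy\,dx .$$

By Fatou's lemma, it is lower semicontinuous in $\theta$ and under almost everywhere convergence of predictive densities.

Let $\theta_1,\theta_2,\dots$ be a dense sequence of distinct points different from $\theta_0$, and let $\varepsilon_j=1/j$. Choose $\mu_j$ to minimize

$$(15)\qquad J(\mu)+\varepsilon_j\mu(G)\quad\text{over}\quad\mu=\delta_{\theta_0}+\sum_{i=1}^jc_i\delta_{\theta_i},\quad c_i\ge0 .$$

A minimizer exists because $J$ is nonnegative and, by (3), convex and lower semicontinuous in the weights. Comparison with $\delta_{\theta_0}$ gives

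$$(16)\qquad J(\mu_j)+\varepsilon_j\mu_j(G)\le R_0+\varepsilon_j .$$

Let $1\le i\le j$, and let $\mu'=\mu_j+c\,\delta_{\theta_i}$ be feasible. Since $J(\mu_j)\ge\int\Gamma(\theta,p_{\mu'})\,d\mu_j$, minimality implies

$$0\le J(\mu')-J(\mu_j)+c\,\varepsilon_j\le c\,\{\Gamma(\theta_i,p_{\mu'})+\varepsilon_j\}.$$

Let $c\downarrow0$ and use lower semicontinuity of the risk. If $\theta_i$ is an atom of $\mu_j$, we may also let $c\uparrow0$, and then $p_{\mu'}/p_{\mu_j}\to1$ uniformly. We obtain

$$(17)\qquad \Gamma(\theta_i,p_{\mu_j})\ge-\varepsilon_j\quad(1\le i\le j),\quad\text{with equality if }\mu_j\{\theta_i\}>0 .$$

Suppose that $\mu_j(G)\to\infty$ along a subsequence. By (16), $\pi_j=\mu_j/\mu_j(G)$ is then a least favorable sequence. Since $\Gamma\le R_0$, (17) gives

$$\int\rho^2\Gamma(\theta,p_{\pi_j})\,d\pi_j\le\frac{\rho(\theta_0)^2R_0}{\mu_j(G)}\to0,$$

which contradicts Lemma 5. Therefore the masses are bounded, and a subsequence converges vaguely to a finite measure $\mu\ge\delta_{\theta_0}$.

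For a compact set $L$, the probability under $\theta$ that $T\in L$ tends to zero as $\|\theta\|\to\infty$. Thus the part of $\mu_j$ outside a large compact set makes a uniformly small contribution, in $L^1$, to the marginal densities on $\{T\in L\}$. Together with vague convergence, this shows that $m_{\mu_j}\to m_\mu$ in probability under $e$, both for $x$ and for $z$. Along a further subsequence, $p_{\mu_j}\to p_\mu$ almost everywhere. By (17) and lower semicontinuity, $R(\theta,p_\mu)\le R_0$ at every $\theta_i$, $i\ge1$, and hence everywhere.

The prior $\pi=\mu/\mu(G)$ is minimax by Lemma 2. Since $J(\pi)>0$, the risk is strictly less than $R_0$ somewhere. Finally, $p_\pi$ is the almost everywhere unique Bayes rule and has finite Bayes risk, so it is admissible. □

REMARK. If $\varepsilon_j$ is held at a fixed $\varepsilon>0$, then (16) itself bounds the masses. Thus, for every $D$ and without (I), there is a proper prior with risk at most $R_0+\varepsilon$ everywhere. The threshold concerns exact minimaxity.

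**4. Nonexistence of proper minimax priors.** We now consider exponential families of the following kind.

(E) There are an equivariant $G$-valued statistic $S(z)$, defined on an invariant set of full measure, and a diffeomorphism $\Phi$ from $G$ onto an open subset of $\mathbb R^{\dim G}$ such that

$$p(z|\theta)=k(z)\exp\{\eta(\theta)\cdot\Phi(S(z))-\eta_0(\theta)\},$$

where $\eta$ is continuous and one-to-one.

The distribution of $S$ is quasi-invariant under left translations and hence equivalent to Haar measure. Therefore (E) implies (I).

THEOREM 2. *Assume (A1)–(A3) and (E). If $D\le4$, no proper prior is minimax.*

We reduce minimaxity to an inequality for a Markov chain on $\mathbb R^r$ and apply a minimum principle. The use of Markov processes in such problems goes back to Brown [4] and Eaton [7]. For Gamma models, the untilted walk appearing below is the one used by Li and Komaki [17].

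Suppose that $\pi$ is a proper minimax prior and that $D\le4$, so that $s\le1$. By sufficiency, $h_\pi(z)=F(S(z))$ for a positive function $F$. The marginal distribution of $S$ under $\pi_{\mathrm R}$ is $\pi_{\mathrm R}$, so

$$(18)\qquad \int F\,d\pi_{\mathrm R}=1 .$$

LEMMA 6. *The function $F$ is continuous, and $|\log F(\theta g)-\log F(\theta)|\le K(1+\|g\|)$ for all $\theta,g\in G$.*

PROOF. For every predictive density $q$, we have $\mathrm E_\theta|\log\{p(y|\theta)/q(y|x)\}|\le R(\theta,q)+2$. By (2), it follows that $\mathrm E_\theta|\log h_\pi(z)-\log h_\pi(x)|\le2R_0+4$. Lemma 1 then gives constants $\ell(\theta)$ such that

$$\mathrm E|\log F(\theta S)-\ell(\theta)|\le K\qquad\text{for all }\theta .$$

By (2) and (E), $\log F(\theta g)-\ell(\theta)=\varphi_\theta(\Phi(g))-\varphi(\Phi(g))$, where $\varphi_\theta$ and $\varphi$ are logarithms of Laplace transforms and $\varphi$ does not depend on $\theta$. These functions are convex and almost everywhere finite on the open set $\Phi(G)$. Hence they are finite and continuous there.

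In any closed ball contained in $\Phi(G)$, the Lebesgue measure of $\{|\varphi_\theta|>K'\}$ tends to zero as $K'\to\infty$, uniformly in $\theta$. Fix a large $K'$. For each $v$ in a smaller concentric ball, we can find a small vector $v'$ such that $|\varphi_\theta|\le K'$ at $v-v'$, $v+v'$ and $v+2v'$. Convexity gives $-3K'\le\varphi_\theta(v)\le K'$.

Thus $|\log F(\theta g)-\ell(\theta)|\le K$ for $\|g\|\le1$, uniformly in $\theta$. The assertion follows by dividing a geodesic into pieces of length at most one. □

From now on $z$ has parameter $e$. Put $z^\circ=(x^\circ,y^\circ)=S^{-1}z$. By sufficiency and equivariance, the conditional distribution of $z^\circ$ given $S=g$ is unchanged when $g$ is translated. Hence $z^\circ$ and $S$ are independent. Since $T(x)=S\,T(x^\circ)$, independence and (A2) show that $\|S\|$ has all moments.

Given $z$, draw $y'$ from $p_{\mathrm R}(\cdot|x^\circ)$, and put

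$$W=S(x^\circ,y'),\qquad \zeta'=\zeta(x^\circ,y').$$

The pair $(z^\circ,y')$ is independent of $S$. By (1), $T(x^\circ)^{-1}y^\circ$ and $T(x^\circ)^{-1}y'$ are independent and identically distributed given $T^{-1}x$. It follows that $\|W\|$ has all moments, and that $\zeta$ and $\zeta'$ are conditionally independent, identically distributed and centered. Also, $\hat\tau(z)-\tau(S)$ is constant by (1) and independence. Therefore

$$(19)\qquad \tau(W)=\zeta'-\zeta .$$

Choose linear coordinates on $\mathbb R^r$ so that $C=I$ and, if $s=1$, every root is a negative multiple of $t_1$. Let $\chi$ be a smooth compactly supported probability density on $\mathcal N$, and define

$$f(t)=\int\chi(n)\,\mathrm E\log F(na_tS)\,dn .$$

The integral is omitted if $s=0$. By Lemma 6, $f$ is continuous. Lemma 6, Jensen's inequality and (18) give

$$(20)\qquad |f(t)-f(t')|\le K(1+|t-t'|),\qquad \int e^{f(t)}\,dt<\infty .$$

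In the rest of this section, $\rho(t)\ge1$ denotes a smooth function equal to $|t|$ for $|t|\ge2$. If $s=0$, put $d=\rho$. If $s=1$, let $d(t)$ be a smooth nondecreasing function of $t_1$, equal to $1$ for $t_1\le0$ and to $t_1$ for $t_1\ge2$. Set

$$u=d^{\,s}\rho^{-D/2},\qquad \xi=2\nabla\log u .$$

Then $|\nabla^k\log u|\le Kd^{-k}$ for $k=1,2,3$.

LEMMA 7. *For all $t$ with $d(t)$ sufficiently large, there is a probability distribution $P(t,\cdot)$ on $\mathbb R^r$ such that*

$$(21)\qquad Pf-f\le\tfrac12|\xi|^2+Kd^{-3}.$$

*The increment from $t$ has mean exactly $\xi(t)$ and second moment matrix $2I+O(d^{-1})$. Its moments of each order are bounded uniformly in $t$.*

PROOF. Let $B_0$ be $\zeta'1\{|\zeta'|\le\sqrt d\}$ minus its conditional mean given $x^\circ$, and put $B=\{\mathrm E(B_0\zeta'^\top)\}^{-1}B_0$. For large $d$,

$$|B|\le3\sqrt d,\qquad \mathrm E(B\zeta'^\top)=I,\qquad \mathrm E(B\zeta^\top)=0,\qquad \mathrm E(BB^\top)=I+O(d^{-1}),$$

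and the moments of $B$ are uniformly bounded. The weight $v=1+\xi(t)\cdot B$ lies in $[1/2,3/2]$ and has conditional mean one given $z^\circ$. Define

$$P\varphi(t)=\mathrm E\{v\,\varphi(t+\tau(W))\}.$$

The assertions about the increment follow from (19). Moreover, $\mathrm E(v\log v)=|\xi|^2/2+O(d^{-3})$.

We have $h_\pi(\theta x)=\mathrm E\{F(\theta SW)|z\}$. Minimaxity and Jensen's inequality with the weight $v$ imply

$$(22)\qquad 0\le\Gamma(\theta,p_\pi)\le\mathrm E\log F(\theta S)-\mathrm E\{v\log F(\theta SW)\}+\mathrm E(v\log v).$$

Put $\theta=na_t$ and integrate against $\chi$. Then (21) follows if we show that $\mathrm E|Z|=O(d^{-3})$, where

$$Z=\int\chi(n)\{\log F(na_tSW)-\log F(na_{t+\tau(W)}S)\}\,dn .$$

If $s=0$, then $Z=0$. Let $s=1$ and put $l=1+\|S\|+\|W\|$. Lemma 6 gives $|Z|\le Kl$. For any fixed $\delta>0$, the event $l>\delta t_1$ therefore contributes $O(t_1^{-3})$.

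On the complementary event, put $n'=SWS^{-1}a_{-\tau(W)}\in\mathcal N$ and $n''=a_tn'a_{-t}$. Then

$$na_tSW=nn''a_{t+\tau(W)}S .$$

A path of length at most $Kl$ joins $e$ to $n'$ in $G$. Its $\mathcal N$-component has length at most $Kle^{Kl}$ in a left invariant metric on $\mathcal N$. Conjugation by $a_t$ multiplies lengths in $\mathcal N$ by at most $Ke^{-ct_1}$, with $c>0$. If $\delta$ is small, $n''$ is thus within $Ke^{-ct_1/2}$ of $e$. Since $\mathcal N$ is unimodular,

$$Z=\int\{\chi(nn''^{-1})-\chi(n)\}\{\log F(na_{t+\tau(W)}S)-\log F(a_{t+\tau(W)})\}\,dn .$$

The first factor is supported in a fixed compact set and has $L^1$ norm $O(e^{-ct_1/2})$. On that set the second factor is $O(t_1)$ by Lemma 6, because conjugation by $a_t$ depends only on $t_1$. This proves the required bound. □

PROOF OF THEOREM 2. Let $\mathcal L=\Delta+\xi\cdot\nabla$, where $\Delta$ is the Euclidean Laplacian. For large $d$, direct calculation gives

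$$(23)\qquad \frac{\Delta u}u=\frac{D(4-D)}{4\rho^2}\ge0,\qquad \mathcal L\rho^\gamma=\gamma(\gamma-2)\rho^{\gamma-2}.$$

We expand $P$ by Taylor's formula with third-order remainder. The remainders are controlled by the moments in Lemma 7, the bound $d(t)/d(t+t')\le1+K|t'|$, and the same bound for $\rho$. In particular,

$$(P-1)(2\log u)=\mathcal L(2\log u)+O(d^{-3})=2\Delta u/u+\tfrac12|\xi|^2+O(d^{-3}).$$

By (21) and (23), the function $f_0=f-2\log u$ satisfies

$$(24)\qquad (P-1)f_0\le Kd^{-3}.$$

Since the mean increment is exactly $\xi$, we also have

$$(25)\qquad (P-1)\rho^{3/2}=-\tfrac34\rho^{-1/2}\{1+O(d^{-1})\}.$$

To absorb the error in (24), define

$$Y=-\rho^{-1/2}\quad(s=0),\qquad Y=d^{-1/2}-4\rho^{-1/2}+t_1^-\quad(s=1),$$

where $t_1^-=\max(-t_1,0)$. For $s=0$, we have $\mathcal LY=-\frac54d^{-5/2}$. For $s=1$ and large $d$,

$$\mathcal LY=-\tfrac14d^{-5/2}+\tfrac D2d^{-1/2}\rho^{-2}-5\rho^{-5/2}\le-\tfrac18d^{-5/2},$$

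as is seen by treating $d\le\rho/4$ and $d>\rho/4$ separately. The moment bounds give $P(t_1^-)=O(d^{-4})$. Thus, in both cases,

$$(26)\qquad (P-1)Y\le-\tfrac18d^{-5/2}+O(d^{-7/2}).$$

By (24)–(26), we can fix a large $L$ such that, for all $H\ge1$ and $0<\varepsilon\le1$, the function

$$\Psi_\varepsilon=f_0+HY+\varepsilon\rho^{3/2}$$

satisfies $P\Psi_\varepsilon<\Psi_\varepsilon$ on $\{d\ge L\}$. It is continuous and tends to infinity by (20). Hence it attains its minimum at a point $t^*$, and necessarily $d(t^*)<L$.

We claim that, for a suitable $H$, the point $t^*$ stays in a bounded set as $\varepsilon\downarrow0$. This is clear if $s=0$. If $s=1$, let $t'$ be obtained from $t^*$ by replacing its first coordinate with $2L$. When $|t^*|$ exceeds a constant depending only on $L$,

$$Y(t^*)-Y(t')\ge\tfrac14L^{-1/2}+(t_1^*)^- .$$

On the other hand, (20) and $|t'|^2\le|t^*|^2+4L^2$ give

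$$f_0(t')-f_0(t^*)+\varepsilon\{\rho(t')^{3/2}-\rho(t^*)^{3/2}\}\le K_L\{1+(t_1^*)^-\},$$

where $K_L$ does not depend on $H$ or $\varepsilon$. For large $H$ this would imply $\Psi_\varepsilon(t')<\Psi_\varepsilon(t^*)$, which proves the claim.

It follows that $\Psi_\varepsilon$ is bounded below uniformly in $\varepsilon$. Let $\varepsilon\downarrow0$. Since $Y$ is bounded on $\{d\ge L\}$, we obtain $e^f\ge cu^2$ there for some $c>0$. On an open cone, far from the origin, $u^2$ is comparable to $|t|^{2s-D}=|t|^{-r}$. Thus $\int e^f\,dt=\infty$, contrary to (20). □

The Fisher metric of a group model is left invariant, so the Jeffreys prior $\pi_{\mathrm J}$ is the left invariant measure. Combining the preceding results, we have the following theorem.

THEOREM 3. *Assume (A1)–(A3) and (E).*

(i) *A proper minimax prior exists if and only if $r+2s\ge5$.*

(ii) *Suppose also that the Jeffreys posterior given $x$ is proper. Then $p_{\pi_{\mathrm J}}$ is dominated by a Bayesian predictive density based on a proper prior if and only if $G$ is not $\mathbb R^r$ with $r\le4$.*

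PROOF. Part (i) follows from Theorems 1 and 2. If $s=0$, then $\pi_{\mathrm J}=\pi_{\mathrm R}$, and those theorems also give (ii).

In general, $p_{\pi_{\mathrm J}}$ is equivariant and has constant risk $R_{\mathrm J}\ge R_0$. Theorem 1 therefore settles the case $s\ge2$. If $s=1$, the group is not unimodular, and $h_{\pi_{\mathrm J}}$ is multiplied by a nontrivial character when the data are translated. It is thus nonconstant, and $p_{\pi_{\mathrm J}}\ne p_{\mathrm R}$ by Lemma 1. Hence $R_{\mathrm J}>R_0$, and the Remark in Section 3 applies with $\varepsilon<R_{\mathrm J}-R_0$. □

**5. Examples.** We apply the results to the three kinds of models treated in [14]. The number $M\ge1$ is arbitrary unless stated otherwise. In each normal model, the sample sums and sums of squares and products give (E).

For the groups in Examples 2 and 3, $\|g\|$ is bounded by a constant times one plus the sum of $|\log g_{ii}|$ over the diagonal entries and $\log(1+|\cdot|)$ over the remaining entries, including translations. This gives (A2). The equivariant predictive density under which the coordinates of $T^{-1}y$ are independent standard Cauchy variables has finite risk, which gives (A3).

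EXAMPLE 1 (*Abelian groups*). For $\mathrm N_p(\mu,\Sigma)$ with known $\Sigma$, we have $G=\mathbb R^p$ and $D=p$. A proper minimax prior exists if and only if $p\ge5$. The existence part is due to [9, 18]. The same criterion holds for $p$ independent Gamma distributions with known shapes and unknown scales, where $T$ consists of the logarithms of the sample sums.

EXAMPLE 2 (*Location-scale models*). Consider $\mathrm N_p(\mu,\sigma^2I)$ with $N\ge2$. Let $T$ consist of the sample mean and the square root of the residual sum of squares. The model manifold is hyperbolic space of dimension $p+1$, but $r=s=1$, and so $D=3$. No proper prior is minimax, however large $p$ is. This contrasts with estimation of the mean under scaled quadratic loss, where proper minimax priors survive an unknown variance [23].

If each coordinate has its own unknown variance, then $r=s=p$ and $D=3p$. Two normal populations with unknown means therefore admit a proper minimax prior when their variances are unrelated, although the model has only four parameters. They admit none when the variances are unknown and equal.

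Theorem 1 does not require a sufficient statistic in $G$. For instance, take two independent location-scale populations with error density proportional to $\exp(-v^4)$, with $N\ge2$ and $N+M\ge4$. This is a curved exponential family whose natural statistic consists of the first four power sums in each population. Condition (I) holds and $D=6$, so a proper minimax prior exists.

EXAMPLE 3 (*Unknown covariance matrices*). Consider $\mathrm N_p(0,\Sigma)$ with $N\ge p$. The group consists of lower triangular matrices with positive diagonal, and $T$ is the Cholesky factor of $\sum_ix(i)x(i)^\top$. The roots are $t_i-t_j$ for $i>j$. Hence

$$D=p+p(p-1)=p^2,$$

and a proper minimax prior exists if and only if $p\ge3$. By sufficiency, the same statement holds for predicting $W_p(M,\Sigma)$ from $W_p(N,\Sigma)$ with integers $N,M\ge p$. The $2\times2$ Wishart model of [14, 16] is the borderline case $D=4$. Its Jeffreys prior is dominated by a proper prior, but its right invariant prior is not.

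For $p\ge3$, the proper minimax prior can be chosen orthogonally invariant. In (15), let $\theta_0$ correspond to $\Sigma=I$, and replace each point mass by the uniform distribution on its orbit under $\Sigma\mapsto O\Sigma O^\top$. The measures remain compactly supported and the risks are constant on orbits, so the proof is unchanged.

If the mean is also unknown and $N\ge p+1$, the translations add the roots $t_1,\dots,t_p$, and $D=p(p+2)$. The full normal model $\mathrm N_p(\mu,\Sigma)$ thus has a proper minimax prior for every $p\ge2$, and none for $p=1$.
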